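# Two-sided bounds on the collective period of Goodwin oscillators and the worst-case error of harmonic balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collective period of diffusively coupled, identical three-variable Goodwin oscillators is commonly estimated by harmonic balance. The estimate decreases with the degradation rates and does not involve the synthesis rates. We determine how far it can be from the true period. First we give an explicit function of the biochemical parameters that bounds the period of every synchronized periodic solution from above and below, up to constant factors. The upper constant is absolute whenever the ratio $R$ of the loop gain to its critical value exceeds one. The lower constant depends only on a lower bound $R_0>1$ for $R$. Then we show that the worst-case ratio of the true period to the estimate has order $\sqrt p$, where $p$ is the Hill coefficient, and that this order is reached at every fixed $R>1$. For large $p$, raising the transcription rate alone, or one degradation rate alone, can lengthen the period by a factor of order $\sqrt p$, and this order is optimal.

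## I. Introduction

Rhythms such as the circadian clock are produced by populations of cells that oscillate together. The period is the most readily measured feature of such a rhythm, so one would like to know which reaction rates set it.

The Goodwin oscillator [1] is a standard model for this question. It describes a gene that is repressed by the end product of its own expression, and it underlies many models of cellular clocks [2].

Much is known about its qualitative behavior. Periodic solutions were constructed in [3], [4], their geometry was described in [5], and synchronization conditions were given in [6]. The period of one oscillator was estimated by harmonic balance in [7]. Wang, Hori, Hara and Doyle [8], [9] extended this technique to networks. For degradation rates $b_1,b_2,b_3$ they obtained the estimate

$$T_{\rm HB}=2\pi/\omega,\qquad \omega^2=b_1b_2+b_1b_3+b_2b_3. \tag{1}$$

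They concluded that faster degradation shortens the collective period and that the synthesis rates do not affect it.

Less is known about the true period $T$. Forger [10] expressed $T/T_{\rm HB}$ exactly through the Fourier coefficients of the waveform. His identity implies $T\ge T_{\rm HB}$, but gives no upper bound in terms of the parameters. The same ratio is the waveform distortion index used in [11] to study temperature compensation. Expansions near the Hopf bifurcation appear in [11], [12], and an asymptotic description of the strong feedback limit, as pulses followed by exponential decay, appears in [13]. Non-monotone dependence of the period on a degradation rate has been observed numerically in related models [14]. To our knowledge, no matching upper and lower bounds are available that are uniform in the rates and the Hill coefficient.

This paper provides such bounds. Order the rates as $b_1\le b_2\le b_3$, and let $q\in(0,1)$ be the equilibrium transcription rate as a fraction of its maximum. Define

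$$T_*=\frac1{b_1}\ln\Big(1+\frac{b_1\mu}{\omega}\Big),\qquad 
\mu=\min\Big\{\frac1{\sqrt{q(1-q)}},\ \frac{p(1-q)b_1}{\omega}\Big\}. \tag{2}$$

We prove that every synchronized periodic solution has period comparable to $T_*$, provided that the oscillation condition $R>1$ of [8] holds with a fixed margin. The worst-case error of (1) follows. The method is to estimate the excess production during one cycle, which controls the period whether the waveform is nearly sinusoidal or sharply pulsed.

## II. Model description and transformation

We use the dimensionless network model of [8]. For $i=1,\dots,N$,

$$
\begin{aligned}
\dot x_{1,i}&=f(x_{3,i})-b_1x_{1,i},\qquad f(x)=1/(1+x^p),\\
\dot x_{2,i}&=x_{1,i}-b_2x_{2,i}-\textstyle\sum_j a_{i,j}(x_{2,i}-x_{2,j}),\\
\dot x_{3,i}&=x_{2,i}-b_3x_{3,i}.
\end{aligned}\tag{3}
$$

The states are nonnegative concentrations and $a_{i,j}\ge0$ are coupling strengths. In dimensional terms, $v_0,v_1,v_2$ are the rates of transcription, translation and catalysis, $K_m$ is the repression threshold, and $k_j$ are the degradation rates. The time unit is $\varsigma=(K_m/(v_0v_1v_2))^{1/3}$, and $b_j=\varsigma k_j$.

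**Definition 1.** A *synchronized oscillation* is a nonconstant periodic solution of (3) in which all $x_{3,i}$ coincide. Its least period $T$ is a *collective period*.

Along such a solution the $x_{2,i}$ also coincide, so the coupling vanishes. With $D=d/dt$, the common output $x_3$ satisfies

$$(D+b_1)(D+b_2)(D+b_3)x_3=f(x_3).$$

This equation is symmetric in the rates, so we relabel them to have $b_1\le b_2\le b_3$.

Put $B=b_1b_2b_3$ and $\beta=b_1+b_2+b_3$. Let $x_0$ solve $f(x_0)=Bx_0$, and put $q=f(x_0)$. The loop gain and its critical value are

$$P=-\frac{f'(x_0)}B=p(1-q),\qquad 
P_c=\frac{\beta\omega^2}{B}-1=\frac{(b_1+b_2)(b_1+b_3)(b_2+b_3)}{B}.$$

**Assumption 1.** Throughout, $R\triangleq P/P_c>1$.

This is the oscillation condition of [8]. Under it a single oscillator has a nonconstant periodic solution [3], [4], so (3) has a synchronized oscillation. Our bounds apply to all synchronized oscillations, and need neither uniqueness nor stability.

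The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated. We repeatedly use the elementary inequalities

$$b_2b_3\le\omega^2\le3b_2b_3,\qquad P_c\ge8,\qquad b_3\le\omega^2/b_2\le P_cb_1\le8b_3. \tag{4}$$

To treat strong and weak repression together, put $S=1/\min\{q,1-q\}\ge2$ and

$$
(x,u)=\begin{cases}\big(SBx_3,\ Sf(x_3)\big),&q\le1/2,\\ \big(S(1-Bx_3),\ S(1-f(x_3))\big),&q>1/2.\end{cases}
$$

With $y=x+\dot x/b_1$ and $z=y+\dot y/b_2$, both cases become

$$\dot x=b_1(y-x),\quad \dot y=b_2(z-y),\quad \dot z=b_3(u-z),\quad u=F(x). \tag{5}$$

Here $F:(0,S)\to(0,S)$ is decreasing, $F(1)=1$, and

$$-F'=\kappa F\,(1-F/S),\qquad 
\kappa(x)=\begin{cases}p/x,&q\le1/2,\\ p/(S-x),&q>1/2.\end{cases} \tag{6}$$

In both cases $\kappa(1)(1-1/S)=P$.

For $s\ge0$ define the probability densities

$$E_j(s)=b_je^{-b_js},\qquad H=E_1*E_2,\qquad \Gamma=E_2*E_3,\qquad G=E_1*\Gamma.$$

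On a periodic solution $z=E_3*u$, $y=\Gamma*u$ and $x=G*u$. Hence

$$0<x,y,z,u<S,\qquad \dot x\ge-b_1x. \tag{7}$$

**Lemma 1.** The following hold on $(0,S)$.

- (a) $\kappa(x)\ge\kappa(1)(1-|x-1|)$, and $\kappa(x)\ge P/2$ for $x\le2$.
- (b) $-xF'(x)\le5P(1+F(x))$.
- (c) There is an absolute $\varepsilon\in(0,0.4]$ such that $0.9P\le-F'(x)\le1.1P$ for $|x-1|\le\varepsilon/P$.

*Proof.* Part (a) follows from (6) and $S\ge2$.

If $q\le1/2$ or $x\le1$, then $x\kappa(x)\le2P$, which gives (b). Otherwise put $\xi=x_3/x_0<1$. Then $-F'=-f'(x_3)/B\le P\xi^{p-1}/q^2$ and $x-1=q(1-\xi)/(1-q)$. Therefore

$$-xF'\le4P+2p(1-\xi)\xi^{p-1}\le4P+2\le5P.$$

For $|x-1|\le1/P$, (6) gives $\kappa(x)/\kappa(1)=1+O(|x-1|)$ and $|\ln F(x)|\le CP|x-1|$. Thus $-F'(x)/P=1+O(P|x-1|)$ with absolute constants, which proves (c). ∎

We write $c_0=0.9\varepsilon$. By (c), $|u-1|\ge c_0$ whenever $|x-1|\ge\varepsilon/P$.

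## III. Waveform of synchronized oscillations

Fix a synchronized oscillation. The next lemma belongs to the theory of Mallet-Paret and Smith [5]. We include a short proof.

**Lemma 2.** The derivative $\dot x$ has exactly two zeros per period.

*Proof.* Let $\xi_1$ be either $\dot x$ or $x(\cdot+\tau)-x$ with $0<\tau<T$. It is periodic and not identically zero. Put $\xi_2=-(1+D/b_1)\xi_1$ and $\xi_3=-(1+D/b_2)\xi_2$. For a continuous $\alpha(t)\ge0$,

$$-\dot\xi_1=b_1(\xi_1+\xi_2),\quad -\dot\xi_2=b_2(\xi_2+\xi_3),\quad -\dot\xi_3=b_3(\xi_3+\alpha\xi_1).$$

At a double zero of $\xi_1$ we would have $\xi_1=\xi_2=0$ and, up to sign, $\xi_3>0$. In reversed time all components would stay nonnegative and $\xi_3$ would grow exponentially. So all zeros of $\xi_1$ are simple.

Hence $(x,\dot x)$ is a regular simple closed curve. Its tangent $(\dot x,\ddot x)$ is vertical exactly at the zeros of $\dot x$, and there its angle has derivative $-1$. The total turning is therefore $-\pi$ times the number of zeros. By the theorem of turning tangents it equals $-2\pi$. ∎

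Let $h=u-x$, and let $\oint$ denote integration over one period. System (5) is equivalent to

$$\dddot x+\beta\ddot x+\omega^2\dot x=Bh. \tag{8}$$

Thus $\oint h=0$. Since $h$ has the sign of $1-x$, the function $x$ crosses the level $1$ once in each direction. We define the *excess production*

$$m=\oint h^+=\oint h^-.$$

Put $g=-F'(x)$, so that $\dot h=-(1+g)\dot x$. Multiplying (8) by $\dot x$ and by $\ddot x$, and integrating by parts, gives the standard identities

$$\oint\ddot x^2=\omega^2\oint\dot x^2,\qquad \beta\oint\ddot x^2=B\oint h\ddot x,\qquad \oint g\dot x^2=P_c\oint\dot x^2. \tag{9}$$

The first is Forger's identity [10].

**Lemma 3.** At all times,

$$|x-1|\le2b_1m,\qquad |\dot x|\le4b_1b_2m,\qquad |\ddot x|\le2b_1b_2S. \tag{10}$$

Moreover, with $\tau=\min\{m,1/b_2\}$, there is an interval $J$ of length $\tau/12$ on which $x\ge1$ and

$$\int_J|\dot x|\ge\frac{cBm\tau}{b_3+1/\tau}. \tag{11}$$

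*Proof.* Since $|u-1|\le|h|$, we have $\oint|u-1|\le2m$. By convolution the same bound holds for $z-1$, $y-1$ and $x-1$. Then (5) gives

$$\oint|\dot x|\le4b_1m,\qquad \oint|\dot y|\le4b_2m,\qquad \oint|\ddot x|\le8b_1b_2m.$$

Both $x-1$ and $\dot x$ vanish somewhere, so the first two bounds in (10) follow. The third follows from (5) and (7).

Let $W=\ddot x+\beta\dot x+\omega^2(x-1)$, so that $\dot W=Bh$. Across the interval where $x\ge1$, $W$ decreases by $Bm$. Hence $|W|\ge Bm/2$ at one of its endpoints. On that interval $|h|\le1+2b_1m\le3m/\tau$, so its length is at least $\tau/3$.

Let $J$ be the subinterval of length $\tau/12$ adjacent to that endpoint. On $J$ we have $|W|\ge Bm/4$ and $|x-1|\le\int_J|\dot x|$. Integrate $W$ against the tent function of height one on $J$, and integrate the term $\ddot x$ by parts. This gives

$$\frac{Bm|J|}{8}\le\Big(\frac2{|J|}+\beta+\omega^2|J|\Big)\int_J|\dot x|.$$

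Since $\beta+\omega^2|J|\le4b_3$, (11) follows. ∎

## IV. Oscillation period estimation based on excess production

### A. Analysis of the excess production

We first relate the period to $m$, and then estimate $m$ from both sides.

**Lemma 4.** We have

$$\ln(1+b_1m)\le b_1T\le Cb_1/\omega+C\ln(1+b_1m). \tag{12}$$

For each $\eta\in(0,1/2]$ there is also a constant $C_\eta$, depending only on $\eta$, such that

$$b_1T\le(1-\eta)^{-1}\ln(1+b_1m)+C_\eta. \tag{13}$$

*Proof.* Suppose $x(0)=1$. By (7), $x(-s)\le e^{b_1s}$ for $s\ge0$. Hence $m\le\oint x\le(e^{b_1T}-1)/b_1$, which is the lower bound.

By Lemma 2, a period consists, apart from the two crossings, of at most four *inner* intervals, where $0<|x-1|<\varepsilon/P$, and at most two *outer* intervals, where $|x-1|\ge\varepsilon/P$.

*Step I – Each inner interval has length at most $C/\omega$.*

Put $(X,Y,Z,U)=\pm(x-1,y-1,z-1,u-1)$, with the sign that makes $X>0$ on the inner interval. There $U\le-0.9PX$.

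Consider the maximal interval around it on which $X>0$. At its left end $Y\ge0$. On it $U<0$, so $e^{b_3t}Z$ decreases. Thus $Z$ is positive on an initial part and nonpositive afterwards, where either part may be empty. On the initial part $Y>0$. We split the inner interval accordingly.

Let $(t-\ell,t+\ell)$ be the piece with $Z>0$. Since $Y>0$, the function $e^{b_3s}X(s)$ increases there. Integrating the equation for $Z$ over $(t,t+\ell)$ gives

$$Z(t)\ge0.9Pb_3\ell\,X(t).$$

On the other hand, $Z(t-s)\ge e^{b_3s}Z(t)$ for $0\le s\le\ell$, and $H(s)\ge b_1b_2se^{-b_2s}$. Since $X,Y\ge0$ at time $t-\ell$,

$$X(t)\ge\int_0^\ell H(s)Z(t-s)\,ds\ge\tfrac12b_1b_2\ell^2Z(t).$$

Therefore $0.45PB\ell^3\le1$. By (4), $PB\ge\omega^2b_3\ge\omega^3/\sqrt3$, so $\ell\le C/\omega$.

Now shift time so that the piece with $Z\le0$ is $(0,\ell)$. The function $r=b_1+\dot X/X$ satisfies

$$\dot r=b_1b_2Z/X-r^2-(b_2-b_1)r.$$

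Where $r>0$ we have $\dot r\le-r^2$, so $r(t)\le1/t$. Consequently $X(s)\ge(s/t)X(t)$ for $0<s<t$. For $t\ge6/b_3$ this gives

$$Z(t)\le-0.9PX(t)\int_0^tE_3(s)\Big(1-\frac st\Big)ds\le-0.9PX(t)\Big(1-\frac1{b_3t}\Big)\le-\tfrac34PX(t).$$

Put $d=(b_2-b_1)/2\le\omega/2$. Since $Pb_1b_2\ge\omega^2$, we obtain $\dot r\le-(r+d)^2-\omega^2/2$ for $t\ge6/b_3$. A finite function cannot satisfy this inequality for longer than $\sqrt2\pi/\omega$. Hence $\ell\le6/b_3+\sqrt2\pi/\omega\le C/\omega$.

*Step II – The outer intervals.*

On an outer interval $|h|\ge c_0$, so its length $\ell$ is at most $m/c_0$. Together with Step I, this proves (12) when $b_1m\le1$.

The density $G$ has mean at most $3/b_1$, so $\int_0^\ell G\ge1-3/(b_1\ell)$. At the right end of the outer interval below level $1$,

$$1>x\ge(1+c_0)\big(1-3/(b_1\ell)\big).$$

Thus that interval has $b_1\ell\le C$.

For the outer interval above level $1$, we may assume $b_1\ell\ge6$. We have

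$$G(s)\le b_1e^{-(1-\eta)b_1s}\int_0^\infty e^{(1-\eta)b_1r}\Gamma(r)\,dr\le\eta^{-2}b_1e^{-(1-\eta)b_1s}.$$

On this interval $u-1\le-c_0$, and over each preceding time span of length $T$ the integral of $(u-1)^+$ is at most $m$. Evaluating $x-1=G*(u-1)$ at its right end gives

$$0<-\frac{c_0}2+\frac{b_1m}{\eta^2}\sum_{n\ge0}e^{-(1-\eta)b_1(\ell+nT)}\le-\frac{c_0}2+\frac{2b_1m}{\eta^2}e^{-(1-\eta)b_1\ell}.$$

Solving for $\ell$ and adding all the lengths proves (13). With $\eta=1/2$, (13) implies (12) when $b_1m>1$. ∎

We next show that $m$ is comparable to

$$m_*=\min\{\sqrt S/\omega,\ Pb_1/\omega^2\}.$$

By (4) and the definition of $S$,

$$1/\omega\le m_*\le\mu/\omega\le\sqrt2\,m_*. \tag{14}$$

**Lemma 5.** We have $m\le Cm_*$.

*Proof.* We proceed in three steps.

*Step I – If $y(t)\le2$, then $z(t)\le Cb_3m_*$.*

By (7) and Lemma 1(b), $\dot u\le5Pb_1(1+u)$ at all times. Convolution with $\Gamma$ gives $\dot y\le5Pb_1(1+y)$. Hence

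$$z(t)\le2+15Pb_1/b_2\le Cb_3Pb_1/\omega^2.$$

Also $\dot z\le b_3S$. So $z(t-s)\ge z(t)/2$ for $0\le s\le s_0$, where $s_0=z(t)/(2b_3S)\le1/(2b_2)$. From $y=E_2*z$ we get $2\ge cb_2s_0z(t)$, that is, $z(t)\le Cb_3\sqrt S/\omega$.

*Step II – We have $m\le C(1/b_2+m_*)$.*

Let $t_-<t_0<t_+$ be consecutive times of the downward crossing of level $1$, the minimum of $x$, and the upward crossing. By (5),

$$h=\frac d{dt}\Big(\frac x{b_1}+\frac y{b_2}+\frac z{b_3}\Big).$$

If $t\in[t_-,t_+]$ and $y(t)\le2$, then $x(t)\le x(t_-)$, and Step I gives

$$\int_{t_-}^th\le2/b_2+Cm_*. \tag{15}$$

This applies at $t_0$, where $y=x<1$. It also applies at the last time $t_1\in[t_0,t_+]$ with $y(t_1)\le2$.

On $(t_1,t_+)$ we have $\dot x\ge b_1$, whereas $|\dot x|\le b_1$ on $[t_-,t_0]$ by (7). Changing variables to $x$ on both intervals,

$$\int_{t_1}^{t_+}h\le\frac1{b_1}\int_{x(t_0)}^1\big(F(\xi)-\xi\big)\,d\xi\le\int_{t_-}^{t_0}h.$$

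So $m=\int_{t_-}^{t_+}h$ is at most twice the right side of (15).

*Step III – Removal of the term $1/b_2$.*

By Step II and (14), it remains to treat the case $m_*<1/b_2$ and $m\ge1/b_3$. Then $m_*=\sqrt S/\omega$ by (4), and $m\le C/b_2$ by Step II. In Lemma 3 we therefore have $\tau\ge cm$ and $\tau\ge1/b_3$. Applying the Cauchy–Schwarz inequality to (11) gives

$$\oint\dot x^2\ge cB^2m^3/b_3^2.$$

Applying it to the second identity in (9), and using $|h|\le S$, gives

$$\beta^2\omega^2\oint\dot x^2=\beta^2\oint\ddot x^2\le B^2\oint h^2\le2B^2Sm.$$

Hence $\omega^2m^2\le CS$. ∎

**Lemma 6.** If $R\ge R_0>1$, then $m\ge c(R_0)\,m_*$.

*Proof.* Put $\delta=1-1/R_0$. In this proof constants may depend on $\delta$. Step I shows that the instability forces a minimum amount of production. In the cases left over, Step II shows that $x$ returns to its equilibrium level with speed of order $b_1$, and Step III bounds the production needed to slow it down.

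*Step I – A bound from the average slope.*

Write $\langle\phi\rangle=\oint\phi\dot x^2/\oint\dot x^2$. By (9), $\langle g\rangle=P_c\le(1-\delta)P$. Put $\psi=1-(1+u)/S$. Then

$$|\psi|\le1,\qquad \dot\psi=g\dot x/S,\qquad u(1-u/S)=1-1/S+\psi\,(u-1).$$

Multiply (8) by $\psi\dot x^2$ and integrate by parts:

$$B\oint\psi h\dot x^2=\oint\psi\dot x\,(\omega^2\dot x^2-2\ddot x^2)-\frac1S\oint g\dot x^3\ddot x-\frac\beta{3S}\oint g\dot x^4.$$

Let $\|\cdot\|$ be the supremum norm. By (9), and then (4) and (10),

$$
\begin{aligned}
B|\langle\psi h\rangle|&\le3\omega^2\|\dot x\|+\frac{P_c}S\|\dot x\|\|\ddot x\|+\frac{\beta P_c}{3S}\|\dot x\|^2\\
&\le B\big(100\,b_2m+128\,\omega^2m^2/S\big).
\end{aligned}
$$

Since $u-1=h+(x-1)$, the quantity $\Delta=|\langle\psi\,(u-1)\rangle|$ is at most $102\,b_2m+128\,\omega^2m^2/S$. If $2b_1m\le1$, then (6), (10) and Lemma 1(a) give

$$1-\delta\ge\langle g\rangle/P\ge(1-2b_1m)(1-2\Delta)\ge1-2b_1m-2\Delta.$$

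Therefore

$$\delta\le256\,(b_2m+\omega^2m^2/S),$$

and this also holds trivially if $2b_1m>1$.

If $\omega^2m^2/S\ge\delta/512$, the lemma follows. So assume $b_2m\ge\delta/512$. Let $A=A(\delta)$ be a large constant, chosen below. If $Pb_1\le Ab_3$, then $m_*\le A/b_2$ and the lemma follows again. It remains to treat

$$m\ge c/b_2,\qquad Pb_1>Ab_3. \tag{16}$$

*Step II – The speed of return.*

By (11), (16) and Lemma 2,

$$\max x-1\ge\tfrac12\int_J|\dot x|\ge c_1b_1/b_2,$$

where $c_1>0$ does not depend on $A$. Put $\lambda=1+\varepsilon/P$ and require $A\ge2/c_1$. Then $\max x-\lambda\ge c_1b_1/(2b_2)$.

Shift time so that $[-\ell,0]$ is the interval on which $x\ge\lambda$. By (7), $\max x\le\lambda e^{b_1\ell}$, so $\ell\ge c/b_2$. Now let $(X,Y,Z,U)=(x-\lambda,y-\lambda,z-\lambda,u-\lambda)$. We claim that

$$Z(0)\le0,\qquad Y(0)\le-c_2, \tag{17}$$

where $c_2\in(0,1]$ does not depend on $A$.

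We know that $X(-\ell)=X(0)=0$, that $Y(-\ell)\ge0$, and that $U\le-c_0$ on $[-\ell,0]$. If $Z(0)>0$, then $Z>0$ on the whole interval, because $e^{b_3t}Z$ decreases. This would force $Y>0$ and $X(0)>0$. So $Z(0)\le0$.

Variation of constants gives

$$
\begin{aligned}
Y(0)&=\frac{Y(-\ell)}{b_2}E_2(\ell)+\frac{Z(-\ell)}{b_3}\Gamma(\ell)+\int_0^\ell\Gamma(s)U(-s)\,ds,\\
0&=\frac{Y(-\ell)}{b_2}H(\ell)+\frac{Z(-\ell)}{b_3}G(\ell)+\int_0^\ell G(s)U(-s)\,ds.
\end{aligned}
$$

Put $\rho=G/\Gamma$ and eliminate $Z(-\ell)$:

$$Y(0)=\frac{Y(-\ell)}{b_2}\Big(E_2(\ell)-\frac{H(\ell)}{\rho(\ell)}\Big)+\int_0^\ell\Gamma(s)\Big(1-\frac{\rho(s)}{\rho(\ell)}\Big)U(-s)\,ds. \tag{18}$$

With $\gamma(s)=\int_0^se^{-(b_3-b_2)r}dr$ we have $\Gamma(s)=b_2b_3e^{-b_2s}\gamma(s)$, and hence

$$\rho(s)=b_1\int_0^se^{(b_2-b_1)r}\,\frac{\gamma(s-r)}{\gamma(s)}\,dr.$$

The function $\gamma$ is increasing and concave, with $\gamma(0)=0$. So the quotient under the integral lies in $[1-r/s,\,1]$ and is nondecreasing in $s$. Thus $\rho$ increases, and

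$$\frac{b_1s}2\le\rho(s)\le\frac{H(s)}{E_2(s)}\le b_1se^{b_2s}.$$

It follows that the first term and the integrand in (18) are nonpositive. For $s\le s_1=\min\{\ell/12,1/b_2\}$ we also have $\rho(s)\le\rho(\ell)/2$. Therefore

$$Y(0)\le-\frac{c_0}2\int_0^{s_1}\Gamma\le-\frac{c_0}2\big(1-e^{-b_2s_1/2}\big)^2.$$

Since $b_2s_1\ge c$, this proves (17).

*Step III – The production needed to slow the descent.*

Put $\sigma=c_2/(16b_2)$. Let $t_1\in(0,\sigma]$ be maximal such that $x-y\ge c_2/2$ on $[0,t_1]$. On this interval $\dot x\le-c_2b_1/2$, so $x\le\lambda<2$, $u$ increases, and $t_1<T$. By (6) and Lemma 1(a),

$$\dot u\ge\Lambda u\quad\text{as long as }u\le3S/4,\qquad \Lambda=c_2Pb_1/16.$$

Also $1/2\le u(0)<1$ by Lemma 1(c).

Let $\varphi=(u-1)^+$ and $I(t)=\int_0^t\varphi\le m$. If $u(t)\le3S/4$, the differential inequality gives $I(t)\le\varphi(t)/\Lambda$. If $u(t)>3S/4$, then $\varphi(t)\ge S/4$, so $I(t)\le4m\varphi(t)/S$. Integrating,

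$$Q\triangleq\int_0^{t_1}(t_1-s)\varphi(s)\,ds=\int_0^{t_1}I\le\frac m\Lambda+\frac{4m^2}S. \tag{19}$$

We show that $Q\ge c/\omega^2$. By (16), we can fix $A$ so large that $\Lambda\sigma\ge2\ln3$. If $t_1=\sigma$, then $u\ge3/2$ on $[\sigma/2,\sigma]$, so $Q\ge\sigma^2/16\ge c/\omega^2$.

If $t_1<\sigma$, then maximality and (7) give

$$Y(t_1)=X(t_1)-c_2/2\ge-2b_1\sigma-c_2/2\ge-\tfrac58c_2.$$

On the other hand, (17), $U\le\varphi$ and $\Gamma(s)\le\omega^2s$ give

$$Y(t_1)\le-c_2e^{-b_2\sigma}+\omega^2Q\le-\tfrac{15}{16}c_2+\omega^2Q.$$

So $Q\ge c/\omega^2$ in this case too. One of the two terms on the right of (19) is then at least $c/\omega^2$. Either alternative gives $m\ge cm_*$. ∎

### B. Collective period of the network

**Theorem 1.** Let $T$ be any collective period of (3), and let $T_*$ be given by (2).

- (a) If $R>1$, then $T\le CT_*$, where $C$ is an absolute constant.
- (b) If $R\ge R_0>1$, then $T\ge c(R_0)\,T_*$, where $c(R_0)>0$ depends only on $R_0$.
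- (c) As $b_1\mu/\omega\to\infty$, we have $T/T_*\to1$, uniformly over all parameters with $R\ge R_0>1$.

*Proof.* Put $\nu=b_1\mu/\omega$, so that $b_1T_*=\ln(1+\nu)$. Lemma 5 and (14) give $b_1m\le C\nu$. If $R\ge R_0$, Lemma 6 gives $b_1m\ge c(R_0)\nu$. Since $\mu\ge1$ and $b_1\le\omega$, we also have $b_1/\omega\le\ln(1+\nu)/\ln2$.

Parts (a) and (b) now follow from (12) and the concavity of the logarithm. Part (c) follows from the lower bound in (12) and from (13), by letting first $\nu\to\infty$ and then $\eta\to0$. ∎

**Remark 1.** Theorem 1 holds in dimensional time with the ordered $k_j$ in place of the $b_j$. The synthesis rates then enter only through $q$, which is determined by

$$q^{1+1/p}(1-q)^{-1/p}=\frac{k_1k_2k_3K_m}{v_0v_1v_2}. \tag{20}$$

The left side increases from $0$ to $\infty$. So every $q\in(0,1)$ can be obtained by adjusting $v_0$, and a larger $v_0$ gives a smaller $q$.

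**Remark 2.** The two entries of $\mu$ describe two limits on a pulse of transcription (or of repression, when $q>1/2$). The first comes from saturation of the Hill function, which bounds the height of the pulse. The second comes from its finite steepness, which bounds how fast the pulse can build up.

## V. Worst-case study

We now compare the true period with (1), using dimensional parameters in the examples. The coupling is arbitrary. In particular, on any connected undirected graph the weights can be scaled to satisfy the synchronization condition of [8].

**Theorem 2.**

- (a) If $R>1$, every collective period satisfies $1\le T/T_{\rm HB}\le C\sqrt p$.
- (b) For every $R_0>1$ and $p\ge8R_0+1$, there are parameters with $R=R_0$ for which every collective period satisfies $T/T_{\rm HB}\ge c(R_0)\sqrt p$.
- (c) On any family of parameters with $R\ge R_0>1$, the ratio $T/T_{\rm HB}$ is bounded if and only if $\mu$ is bounded.

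*Proof.* (a) The lower bound is known from [10]. It follows from the first identity in (9) and Wirtinger's inequality for $\dot x$. For the upper bound, use $b_1\mu/\omega\le pb_1^2/\omega^2$ and $\ln(1+s)\le\sqrt s$. These give $T_*\le\sqrt p/\omega$, and Theorem 1(a) applies.

(b) Take $k_1=k_2=1$ and $q=1/p$. Choose $k_3\ge1$ so that

$$P_c=2(1+k_3)^2/k_3=(p-1)/R_0.$$

Then $R=R_0$, and $\omega^2=1+2k_3$ satisfies $(p-1)/(4R_0)\le\omega^2\le p-1$. Both entries of $\mu$ are at least $\omega$, so $T_*\ge\ln2$. Theorem 1(b) gives $T\ge c(R_0)$, whereas $T_{\rm HB}\le C\sqrt{R_0/p}$.

(c) Since $b_1\le\omega$, we have $\ln(1+\mu)\le\omega T_*\le\mu$. Apply Theorem 1. ∎

**Theorem 3.** Let $p\ge1024$. All parameter sets in (a) and (b) have $R\ge2$.

- (a) Let $(k_1,k_2,k_3)=(1,1,p/32)$. Raising $v_0$ so that $q$ falls from $1/2$ to $1/p$ multiplies the collective period by at least $c\sqrt p$.
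- (b) Fix $k_2=k_3=1$ and $v_0v_1v_2/K_m=2p$. For $32/p\le k_1\le p^{-1/2}$, every collective period satisfies
$$c\,pk_1\le T\le C\,pk_1.$$
Thus raising $k_1$ across this range multiplies the period by at least $c\sqrt p$.
- (c) Among parameter sets with the same $p$ and with $R>1$, raising degradation rates and changing synthesis rates can multiply the period by at most $C\sqrt p$.

*Proof.* (a) By (4), $P_c\le p/4$, and $P\ge p/2$, so $R\ge2$. Here $\omega^2=1+p/16$. At $q=1/2$ we have $\mu\le2$, so $T_*\le2/\omega\le8/\sqrt p$. At $q=1/p$ we have $\mu\ge\omega$, so $T_*\ge\ln2$. Apply Theorem 1.

(b) By (20), $q^{1+1/p}\le1/(2p)\le p^{-1-1/p}$, so $q\le1/p$. Hence $P\ge p/2$. Also $P_c\le8/k_1\le p/4$, so $R\ge2$. We have $1\le\omega^2\le3$ and

$$Pk_1/\omega\le\sqrt p\le1/\sqrt{q(1-q)}.$$

Thus $\mu=Pk_1/\omega$ and $k_1\mu/\omega\le1$. So $T_*$ lies between two absolute multiples of $pk_1$, and Theorem 1 applies.

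(c) Mark the new values by a prime. Then $T'_{\rm HB}\le T_{\rm HB}$, so Theorem 2(a) gives $T'\le C\sqrt p\,T'_{\rm HB}\le C\sqrt p\,T$. ∎

**Remark 3.** Theorem 3(a) limits every attempt to improve (1) without using the synthesis rates. An estimate that depends only on $p$, the degradation rates and the coupling takes the same value at both ends of that example. It is therefore wrong at one of them by a factor of at least $cp^{1/4}$. This order is optimal, since by Theorem 2(a) the estimate $p^{1/4}T_{\rm HB}$ is within a factor $Cp^{1/4}$ whenever $R>1$.

**Remark 4.** The period comparisons in [8] use $p=17$ and equal rates between $0.4$ and $0.8$, for which $\mu<4$. The close agreement reported there is consistent with Theorem 2(c). Our constants are not optimized, and the examples concern large Hill coefficients.

## VI. Conclusions

Harmonic balance retains a single harmonic, whereas a Goodwin oscillator may transcribe in short pulses. By estimating the excess production in one cycle, we determined the period of every synchronized oscillation of identical three-variable Goodwin oscillators up to constant factors, uniformly for $R\ge R_0>1$. The harmonic balance estimate is a lower bound that can be too small by a factor of order $\sqrt p$, and for $R>1$ by no larger order. Its predicted independence of the synthesis rates and monotonicity in the degradation rates can both fail by that same order. The lower constant in our proof tends to zero as $R_0\to1$, and we have not determined the sharp dependence on $R-1$ in that limit.
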